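\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal tracking of empirical risk minimizers via multilevel stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a data set of about $n$ smooth and strongly convex losses that changes by one insertion or deletion at a time, and determine how many gradient evaluations are needed to keep its empirical risk minimizer up to date. Let $\kappa$ be the condition number, with $n/\kappa$ above an absolute constant. At a precision equal to the influence of a single point, the amortized cost per update is $\Theta(\kappa\log^2(n/\kappa))$ for independent or randomly ordered data, and $\Theta(\sqrt{n\kappa})$ in the worst case. We also give matching bounds at finer precisions. One algorithm, based on multilevel Monte Carlo, attains both rates in every dimension and is accurate on every stream. The lower bounds hold in high dimension for all randomized first-order algorithms, even if the losses are quadratic and the updates are known in advance. As consequences, we close the gap between the known bounds for continual finite-sum minimization, and obtain certified unlearning with a poly-logarithmic number of gradient evaluations per random deletion.
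\end{abstract}

\section{Introduction}
The data on which a model is trained rarely stay fixed. New observations arrive, old ones leave a sliding window, and users ask for their records to be erased. Variance-reduced methods minimize a sum of $n$ smooth and strongly convex losses in a logarithmic number of passes \citep{jz,xz}, but even one pass is a high price for a change that concerns one point. The cost of an update is the main computational question in certified unlearning for convex losses, where the standard approach moves close to the new minimizer and hides the remaining error with noise \citep{neel}. For insertions, the same question is known as continual finite-sum minimization \citep{mav}.

This paper studies the question in the first-order oracle model. The losses $f_1,f_2,\dots$ are $\mu$-strongly convex and $\beta$-smooth, and their gradients have norm at most $G$ on a convex set $W\subseteq\R^d$. At time $t$, the data are indexed by a set $I_t$ of size between $n/2$ and $n$, which differs from $I_{t-1}$ by one element. The empirical risk and its excess are
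\begin{equation}\label{eq:F}
F_t(w):=\frac1{|I_t|}\sum_{i\in I_t}f_i(w),\qquad \Delta_t(w):=F_t(w)-\min_W F_t .
\end{equation}
At each time $t$ we must output $w_t\in W$ with $E(\Delta_t(w_t))\le\epsilon$. Set
\[
\kappa:=\frac\beta\mu,\qquad \epsilon_1:=\frac{G^2}{\mu n^2}.
\]
One update can create an excess of order $\epsilon_1$. Thus $\epsilon\le\epsilon_1$ is the range in which the output has to reflect each individual update.

\citet{neel} take full gradient steps after each request, at a cost of at least $n$ evaluations. For insertions and fixed $\mu,\beta,G$, \citet{mav} solve all $n$ prefix problems with $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ evaluations. This is $\tilde O(n^{2/3})$ per update when $\epsilon=\epsilon_1$. They show that a restricted class of methods cannot achieve $O(n\epsilon^{-a})$ with $a<1/4$, which leaves a polynomial gap. \citet{vru} remove one batch of data by stochastic gradient descent (SGD), with a control variate anchored at the trained model. Over a long stream, such an anchor becomes stale and its gradient is expensive to renew. The streaming methods of \citet{dan} and \citet{jot} make few evaluations per point, but aim at statistical accuracy, which is coarser than $\epsilon_1$ by a factor of at least order $n$. We know of no earlier first-order method whose cost per update at precision $\epsilon_1$ is $n^{o(1)}$ in arbitrary dimension, even for independent data.

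\subsection{Contributions}
Let $\rho:=\kappa\epsilon_1/\epsilon$. Suppose that $\kappa\ge5$, that $n/\kappa$ exceeds an absolute constant, and that $\kappa\epsilon_1/n\le\epsilon\le\epsilon_1$. We prove that the optimal dimension-free number of gradient evaluations per update, amortized over $\lfloor n/2\rfloor$ updates and including initialization, is as follows.
\begin{center}
\begin{tabular}{lcc}\hline
Data & General $\epsilon$ & $\epsilon=\epsilon_1$\\\hline
Independent, or in random order & $\Theta(\rho\log^2(2n/\rho))$ & $\Theta(\kappa\log^2(n/\kappa))$\\
Arbitrary & $\Theta(\sqrt{n\rho})$ & $\Theta(\sqrt{n\kappa})$\\\hline
\end{tabular}
\end{center}
The implied constants are absolute. For smaller $\epsilon$, both costs are $\Omega(n)$, so recomputation is optimal up to a logarithmic factor.

The upper bounds (Theorem~\ref{th:upper}) are attained by a single algorithm, for any mixture of insertions and deletions. It writes the current gradient as a telescoping sum over past models whose ages grow geometrically. Old differences are estimated accurately and renewed rarely, while recent ones are small and need few samples. The algorithm is not told whether the data are random. Randomness affects only its cost.

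The lower bounds (Theorem~\ref{th:lower}) make no linear-span assumption, and hold for insertions alone and for deletions alone. Both follow from one inequality between the number of queries and the singular values of the path followed by the minimizer. In particular, the squared logarithm of the multilevel method cannot be avoided.

We give two applications. First, continual finite-sum minimization has complexity $\min\{n^2,\sqrt{n/\epsilon}\}$, up to a logarithmic factor, whenever $\epsilon$ is below a constant multiple of $1/n$. Second, certified unlearning by output perturbation can be run at the costs in the table, times the logarithm of the inverse failure probability.

\subsection{Other related work}
Telescoping over levels, with sample sizes adapted to their variances, is the multilevel Monte Carlo method of \citet{giles}. It is applied to SGD runs of geometrically growing length by \citet{asibias} and \citet{kahale}. Nested and tree-shaped gradient control variates for a fixed objective appear in \citet{zhou} and \citet{asil1}, and the $\sqrt n$ in our worst-case bound is the trade-off familiar from recursive estimators \citep{fang}. Dyadic decompositions of time are used in private counting \citep{dnpr} and in dynamic trace estimation \citep{wzz}. The singular values of the counting matrix give the lower bound of \citet{huu} for private counting, and our squared logarithm comes from the same values. We handle adaptive queries by Gaussian conditioning, as in \citet{bm}.

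\citet{ullah21} and \citet{ullah23} study exact unlearning with modified training algorithms, at accuracies much coarser than $\epsilon_1$. \citet{when} bound the cost of a single unlearning request when the deleted data cannot be accessed. \citet{regehr} study the statistical price of unlearning, with an algorithm that uses $\tilde O(\kappa n)$ gradients. Newton-type methods \citep{sekhari,shang} require Hessians, and so lie outside our model. \citet{jpw} study the running time of dynamic least squares regression as a function of the dimension.

Section~\ref{se:back} sets up the model and states two preliminary lemmas. Section~\ref{se:alg} builds the algorithm, and Section~\ref{se:low} proves that it is optimal. The applications are in Section~\ref{se:app}, and Section~\ref{se:conc} lists what remains open. Longer proofs are deferred to the appendices.

\section{Notation and Background}\label{se:back}
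We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Unless stated otherwise, the constants in $O(\cdot)$ are absolute.

\subsection{Streams and algorithms}
Fix integers $n\ge2$ and $\tau\ge1$. A \emph{stream of width $\tau$} is a deterministic sequence of index sets $I_0,\dots,I_T$ such that $n_t:=|I_t|\in[n/2,n]$ and $|I_t\triangle I_{t-1}|\le\tau$. A deleted index does not return. We set
\begin{equation}\label{eq:rho}
\rho:=\kappa\tau^2\epsilon_1/\epsilon .
\end{equation}
The main case is $\tau=1$. Larger widths are needed only in Section~\ref{se:cont}.

A \emph{query} $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$. An algorithm knows $W$, $\mu$, $\beta$, $G$, $n$, $\tau$ and $\epsilon$, and learns about the losses only through queries. It is \emph{$\epsilon$-accurate} if its outputs lie in $W$ and $E(\Delta_t(w_t))\le\epsilon$ for $0\le t\le T$. The losses do not depend on the random choices of the algorithm.

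The data are \emph{exchangeable} if the joint law of the losses is invariant under permutations of the indices. This covers independent and identically distributed (i.i.d.) data, random-order arrivals, and uniformly random deletions from an arbitrary data set.

\subsection{Main Assumption}
\begin{description}
\item[Assumption 1.] The set $W\subseteq\R^d$ is nonempty, closed and convex. Each $f_i$ is $\mu$-strongly convex on $\R^d$, has a $\beta$-Lipschitz gradient on $\R^d$, and satisfies $\|\nabla f_i(w)\|\le G$ for $w\in W$.
\end{description}
Regularized least squares and regularized logistic regression on a ball, with bounded data, are examples. Let $w_t^*$ be the minimizer of $F_t$ on $W$. For $w\in W$, strong convexity gives
\begin{equation}\label{eq:sc}
\frac\mu2\|w-w_t^*\|^2\le\Delta_t(w)\le\frac{G^2}{2\mu}.
\end{equation}
We also use the following inequality of \citet{jz} and \citet{xz}:
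\begin{equation}\label{eq:coco}
\frac1{n_t}\sum_{i\in I_t}\|\nabla f_i(w)-\nabla f_i(w_t^*)\|^2\le2\beta\Delta_t(w).
\end{equation}
To obtain it, average the bound $\|\nabla f_i(w)-\nabla f_i(u)\|^2\le2\beta(f_i(w)-f_i(u)-\langle\nabla f_i(u),w-u\rangle)$ at $u=w_t^*$, and use $\langle\nabla F_t(w_t^*),w-w_t^*\rangle\ge0$.

\subsection{Drift of the minimizer}
We measure the change between times $s$ and $t$ by
\[
D(s,t):=\min_{u\in W}\big(\Delta_s(u)+\Delta_t(u)\big).
\]
Lemma~\ref{le:drift} shows that $D$ grows at most quadratically with the number of updates, and at most linearly on average for exchangeable data.

\begin{lemma}\label{le:drift}
Let $k=|I_s\triangle I_t|$. For every $w\in W$,
\begin{equation}\label{eq:onestep}
\Delta_t(w)\le2\Delta_s(w)+32k^2\epsilon_1 .
\end{equation}
In particular, $D(s,t)\le32k^2\epsilon_1$. If the data are exchangeable, then $E(D(s,t))\le2k\epsilon_1$.
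\end{lemma}

\subsection{Anchored stochastic gradient descent}\label{se:sgd}
Given an anchor $w\in W$, an approximation $g$ of $\nabla F_t(w)$ and an integer $K\ge1$, define $\mathrm{SGD}_t(w,g,K)$ as follows. Let $\omega_j=j+32\kappa$ and $\eta_j=2/(\mu(\omega_j+1))$. Starting from $u_0=w$, draw $i_j$ independently and uniformly from $I_t$, and let $u_{j+1}$ be the projection on $W$ of
\[
u_j-\eta_j\big(\nabla f_{i_j}(u_j)-\nabla f_{i_j}(w)+g\big),\qquad 0\le j<K .
\]
Return $\bar u=\sum_{j<K}\omega_ju_{j+1}/\sum_{j<K}\omega_j$. This is the inner loop of \citet{jz} with the weighted averaging of \citet{ljsb}. It makes $2K$ queries.

\begin{lemma}\label{le:sgd}
For fixed data, $w$ and $g$, the point $\bar u=\mathrm{SGD}_t(w,g,K)$ satisfies
\[
E(\Delta_t(\bar u))\le\frac{66\kappa}K\Delta_t(w)+\frac4\mu\|g-\nabla F_t(w)\|^2 .
\]
\end{lemma}

With $g=\nabla F_t(w)$ and $K=\lceil132\kappa\rceil$, one call halves the expected excess. By \eqref{eq:sc}, repeating this call reaches accuracy $\epsilon$ from any point of $W$ with
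\begin{equation}\label{eq:scratch}
O\big((n+\kappa)\log(2+G^2/(\mu\epsilon))\big)
\end{equation}
queries. We refer to this procedure as \emph{solving from scratch}.

\section{The multilevel tracker}\label{se:alg}
This section assumes that $\kappa\le\rho\le n$. By Lemmas~\ref{le:drift} and~\ref{le:sgd}, an update takes $O(\rho)$ SGD steps if an accurate gradient at the previous output is available. The difficulty is to maintain this gradient. Section~\ref{se:diff} gives an estimator of a gradient difference that chooses its own sample size, and Section~\ref{se:constr} chains such estimators.

\subsection{A self-tuned difference estimator}\label{se:diff}
Let $I$ be an index set with $|I|\le n$, let $w,w'\in W$, and let $a>0$. Put $\chi_i=\nabla f_i(w)-\nabla f_i(w')$. We define an estimator $\mathrm{Diff}(I,w,w',a)$ of $\sum_{i\in I}\chi_i$ by two-stage sampling, as in \citet{stein}. If $I$ is empty or $w=w'$, it is zero. Otherwise, set
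\[
\nu_0:=\beta\mu\|w-w'\|^2,\qquad \nu:=\nu_0+\frac1{|I|}\sum_{i\in I}\|\chi_i\|^2 .
\]
\begin{enumerate}
\item Draw $\lceil\kappa\rceil$ independent uniform indices from $I$. Let $\hat\nu$ be $\nu_0$ plus the average of $\|\chi_i\|^2$ over these indices.
\item Let $M=\lceil512\,a|I|\hat\nu/(n\mu\epsilon)\rceil$. If $M\ge|I|$, return the exact sum. Otherwise, return $|I|$ times the average of $\chi_i$ over $M$ fresh independent uniform indices from $I$.
\end{enumerate}

\begin{lemma}\label{le:diff}
The error of $\mathrm{Diff}(I,w,w',a)$ has mean zero, and its expected squared norm is at most $n^2\mu\epsilon/(256a)$. The expected number of queries is
\[
O\Big(\kappa+\min\Big\{n,\frac{a|I|\nu}{n\mu\epsilon}\Big\}\Big).
\]
\end{lemma}
\begin{proof}
The trivial cases have no error and no cost. In the remaining case, $E(\hat\nu)=\nu$ and $\hat\nu\ge\nu_0>0$. Since $\|\chi_i\|^2\le\kappa\nu_0$, the variance of $\hat\nu$ is at most $\kappa\nu_0\nu/\lceil\kappa\rceil\le\nu_0\nu$. The identity
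\[
\frac\nu{\hat\nu}=2-\frac{\hat\nu}\nu+\frac{(\hat\nu-\nu)^2}{\nu\hat\nu}
\]
then gives $E(\nu/\hat\nu)\le2$. Conditionally on the first stage, the error has mean zero and second moment at most
\[
\frac{|I|^2\nu}M\le\frac{n^2\mu\epsilon}{512a}\cdot\frac\nu{\hat\nu}.
\]
This proves the first claim. The number of queries is at most $2\lceil\kappa\rceil+2\min\{n,M\}$, which gives the second.
\end{proof}

\subsection{Construction of the tracker}\label{se:constr}
Set
\[
L:=\lceil\log_2(2n/\rho)\rceil,\qquad a_l:=\min\{L,\,2^{|l-L/2|/2}\}\quad(0\le l<L).
\]
The first term of the minimum suits exchangeable data, for which all levels are equally expensive. The second suits arbitrary data, for which the levels near $L/2$ dominate. We have
\begin{equation}\label{eq:al}
\sum_{l=0}^{L-1}\frac1{a_l}\le1+2\sum_{j\ge0}2^{-j/2}<8 .
\end{equation}

Along with $w_t$, the tracker computes an estimate $g_t$ of $n_t\nabla F_t(w_t)$. It obtains $w_0$ by solving from scratch, and computes $g_0$ exactly. At time $t\ge1$ it does the following, with fresh randomness.
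\begin{enumerate}
\item \emph{Update the model.} Let
\[
\tilde g=g_{t-1}+\sum_{i\in I_t\setminus I_{t-1}}\nabla f_i(w_{t-1})-\sum_{i\in I_{t-1}\setminus I_t}\nabla f_i(w_{t-1}),
\]
and output $w_t=\mathrm{SGD}_t(w_{t-1},\tilde g/n_t,\lceil4500\rho\rceil)$.
\item \emph{Update the gradient.} If $2^L$ divides $t$, compute $g_t$ exactly. Otherwise, let $2^l$ be the largest power of two that divides $t$. We call $l$ the \emph{level} of $t$, and $s=t-2^l$ its \emph{parent}. Set
\begin{equation}\label{eq:gt}
g_t=g_s+\sum_{i\in I_t\setminus I_s}\nabla f_i(w_t)-\sum_{i\in I_s\setminus I_t}\nabla f_i(w_s)+\mathrm{Diff}(I_s\cap I_t,w_t,w_s,a_l).
\end{equation}
\end{enumerate}
At time $t$, the only earlier times that can still serve as parents are $2^l\lfloor(t-1)/2^l\rfloor$, for $0\le l<L$. The tracker therefore stores $O(L)$ vectors. A deleted loss can be evaluated at the corresponding models when the request arrives, and then discarded.

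\subsection{Accuracy and cost}
Lemma~\ref{le:acc} shows that accuracy requires no assumption on the order of the data.

\begin{lemma}\label{le:acc}
Let $e_t:=g_t-n_t\nabla F_t(w_t)$. For any fixed data and every $t$,
\[
E(\|e_t\|^2)\le n^2\mu\epsilon/32\qquad\text{and}\qquad E(\Delta_t(w_t))\le\epsilon .
\]
\end{lemma}
\begin{proof}
If $2^L$ divides $t$, then $e_t=0$. Otherwise, \eqref{eq:gt} shows that $e_t-e_s$ is the error of the call to $\mathrm{Diff}$. This error has mean zero given everything that precedes the call, including $e_s$ and $w_t$. By Lemma~\ref{le:diff},
\[
E(\|e_t\|^2)\le E(\|e_s\|^2)+\frac{n^2\mu\epsilon}{256a_l}.
\]
Passing repeatedly to the parent strictly increases the level, until a multiple of $2^L$ is reached. The first claim thus follows from \eqref{eq:al}.

The second claim holds at $t=0$. Suppose that it holds at $t-1$. As $\rho\ge\kappa$, we have $\epsilon\le\tau^2\epsilon_1$, so \eqref{eq:onestep} gives $E(\Delta_t(w_{t-1}))\le34\tau^2\epsilon_1$. Moreover, $\tilde g/n_t-\nabla F_t(w_{t-1})=e_{t-1}/n_t$. Lemma~\ref{le:sgd}, applied conditionally on the past, yields
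\[
E(\Delta_t(w_t))\le\frac{66\kappa\cdot34\tau^2\epsilon_1}{4500\rho}+\frac{16}{\mu n^2}E(\|e_{t-1}\|^2)\le\frac\epsilon2+\frac\epsilon2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:upper}
Suppose that Assumption 1 holds and that $\kappa\le\rho\le n$. For any data and any stream of width $\tau$, the tracker is $\epsilon$-accurate. Its initialization makes $O(n\log n)$ queries. The expected number of queries at times $1,\dots,T$ is
\[
O\big(T(\sqrt{n\rho}+\tau L)\big).
\]
If the data are exchangeable, the expected number of these queries, averaged over the data, is
\[
O\big(T(\rho L^2+\tau L)\big).
\]
\end{theorem}

For $\tau=1$, the terms $\tau L$ can be dropped. If in addition $T\ge\lfloor n/2\rfloor$, the initialization is absorbed by either bound.

\begin{remark}\label{re:nonconvex}
Suppose that each $F_t$ is $\mu$-strongly convex but the individual losses are not convex, the rest of Assumption 1 being unchanged. By smoothness and \eqref{eq:sc}, inequality \eqref{eq:coco} holds with $\beta^2/\mu$ in place of $\beta$. The accuracy claim and the worst-case cost bound use convexity of individual losses only through \eqref{eq:coco}. They therefore remain valid after this substitution.
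\end{remark}

\section{Lower Bounds}\label{se:low}
In this section $\tau=1$, $T=\lfloor n/2\rfloor$ and $I_t=\{1,\dots,n-T+t\}$. We allow \emph{offline} algorithms. They may query any of $f_1,\dots,f_n$ at any points of $\R^d$, adaptively and at random, and they produce $w_0,\dots,w_T$ at the end. Reversing time changes nothing for such algorithms, so the results also cover a stream of $T$ deletions. Let $Q$ be the total number of queries, and let $\bar\rho:=\min\{\rho,n\}$.

\begin{theorem}\label{th:lower}
There are absolute constants $C_0$ and $C_1$ with the following property. Let $\mu,\beta,G,\epsilon>0$, with $\kappa\ge5$ and $n\ge C_0\kappa$. In each case below, there are a dimension $d$ and a set $W$ for which the claim holds.
\begin{enumerate}
\item[(i)] Let $\epsilon\le\epsilon_1$. If an algorithm is $\epsilon$-accurate for i.i.d.\ data from every distribution on quadratic losses satisfying Assumption 1, then for one such distribution
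\[
E(Q)\ge n\bar\rho\ln^2(2n/\bar\rho)/C_1 .
\]
\item[(ii)] Let $\epsilon\le G^2/(C_0\beta n)$. If an algorithm is $\epsilon$-accurate for all quadratic losses satisfying Assumption 1, then for some such losses
\[
E(Q)\ge n\sqrt{n\bar\rho}/C_1 .
\]
\end{enumerate}
\end{theorem}

The condition in (ii) is weaker than $\epsilon\le\epsilon_1$. Hence Theorems~\ref{th:upper} and~\ref{th:lower} together give the table in the introduction.

\subsection{A family of quadratic losses}
Rescaling the losses and the variable $w$ changes $\mu$ and $G$ arbitrarily, while preserving $\kappa$ and $\epsilon/\epsilon_1$. We may thus take $\mu=1$ and $G=8$. Let $J=\lfloor\kappa/5\rfloor$, so that $\kappa/10\le J\le\kappa/5$. Let $p=n^2$, and let $m$ be a large integer. Write $w=(x,y_1,\dots,y_J)$ with $x\in\R^p$ and $y_c\in\R^m$, and set
\[
W=\{w:\ \|x\|\le J^{-1/2},\ \|y_c\|\le1/J\text{ for all }c\}.
\]
Each loss has a label $c_i$, a vector $b_i\in\R^p$ and an $m\times p$ matrix $A_i$:
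\begin{equation}\label{eq:hard}
f_i(w)=\|w\|^2-\langle b_i,x\rangle+J\|y_{c_i}\|^2-\sqrt J\,\langle y_{c_i},A_ix\rangle .
\end{equation}
The labels are independent and uniform on $\{1,\dots,J\}$. Each $b_i$ is zero or a standard basis vector. The $b_i$ are independent of the labels, and their law is chosen later. Independently of all this, let $Z^1,\dots,Z^J,Z_1,\dots,Z_n$ be independent $m\times p$ matrices with independent standard normal entries. Put
\[
\tilde A_i=\frac{Z^{c_i}+Z_i}{2\sqrt m},
\]
and let $A_i=\tilde A_i$ if $\|\tilde A_i\|\le1$, and $A_i=0$ otherwise.

Since $2\sqrt J|\langle y_{c_i},A_ix\rangle|\le J\|y_{c_i}\|^2+\|x\|^2$, the Hessian of $f_i$ has its eigenvalues in $[1,5J]$. On $W$, the triangle inequality gives $\|\nabla f_i\|\le2\sqrt2+1+2+1+1<8$. Thus Assumption 1 holds.

For the analysis, draw one more independent uniform label $c$, and define
\[
B=\{i\le n:c_i=c\},\qquad h_t=|B\cap I_t|,\qquad v_t=\sum_{i\in I_t}b_i .
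\]
Let $\mathcal R$ be the event that, for all $t$,
\begin{equation}\label{eq:regular}
\|v_t\|\le n_tJ^{-1/2}\qquad\text{and}\qquad \frac n{4J}\le h_t\le\frac{2n}J .
\end{equation}
On $\mathcal R$, block $c$ of the minimizer is essentially a known multiple of $h_t^{-1}\sum_{i\in B\cap I_t}A_iv_t$. Lemma~\ref{le:info} describes what is needed to estimate this vector. In it, $V_i$ plays the role of the span of the $x$-components of the queries to $f_i$. Set
\[
\lambda:=10^6\kappa/\rho .
\]

\begin{lemma}\label{le:info}
Let $m$ be large enough in terms of $n$, $\kappa$ and $\epsilon$. Suppose that an algorithm is $\epsilon$-accurate on the random losses \eqref{eq:hard}, with $E(Q)\le n^2$. Then there are random subspaces $V_i\subseteq\R^p$, $i\in B$, such that
\begin{equation}\label{eq:dim}
E\Big(\sum_{i\in B}\dim V_i\Big)\le\frac{E(Q)}J+1,
\end{equation}
and $E(\one_{\mathcal R}\sigma_t^2)\le\lambda$ for every $t$, where
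\begin{equation}\label{eq:sigma}
\sigma_t^2:=\min_{u_i\in V_i,\ i\in B}\Big(\Big\|v_t-\sum_{i\in B}u_i\Big\|^2+\sum_{i\in B}\Big\|\frac{\one_{i\in I_t}}{h_t}v_t-u_i\Big\|^2\Big).
\end{equation}
\end{lemma}

\subsection{A singular value inequality}
The $N\times N$ upper triangular matrix of ones has singular values
\[
s_j=\Big(2\sin\frac{(2j-1)\pi}{4N+2}\Big)^{-1},\qquad1\le j\le N .
\]
Indeed, the inverse of its Gram matrix is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Its eigenvectors are $(\sin(i\theta_j))_{i\le N}$, where $\theta_j=(2j-1)\pi/(2N+1)$, and its eigenvalues are $4\sin^2(\theta_j/2)$. From $2z/\pi\le\sin z\le\min\{z,1\}$ on $[0,\pi/2]$, we get
\begin{equation}\label{eq:sj}
\max\Big\{\frac12,\frac N{\pi j}\Big\}\le s_j\le\frac{2N}j .
\end{equation}

\begin{proposition}\label{pr:master}
Assume the conditions of Lemma~\ref{le:info}. Let $k\in\{1,\dots,T\}$ and $N=\lfloor T/k\rfloor$. Suppose that, on an event $\mathcal G\subseteq\mathcal R$ of probability at least $1/4$, the vectors $v_{jk}-v_{(j-1)k}$, $1\le j\le N$, have norm $k$ and are orthogonal to each other and to $v_0$. Then, for every $S\subseteq\{1,\dots,N\}$,
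\begin{equation}\label{eq:master}
\frac{k^2}{16}\Big(\sum_{j\in S}s_j\Big)^2\le\Big(|S|+1+\frac{E(Q)}J\Big)\Big(2N\lambda+\frac{8Jk^2}n\sum_{j\in S}s_j^2\Big).
\end{equation}
\end{proposition}
\begin{proof}
Work on $\mathcal G$, and index columns by $t\in\{k,2k,\dots,Nk\}$. The matrix with columns $v_t-v_0$ has singular values $ks_j$. Let $\Pi$ be the orthogonal projector on its left singular vectors with indices in $S$. Then $\Pi v_0=0$. The matrix $X$ with columns $\Pi v_t$ therefore satisfies
\[
\|X\|_*=k\sum_{j\in S}s_j,\qquad\|X\|_F^2=k^2\sum_{j\in S}s_j^2 .
\]
Let $u_{i,t}$ attain the minimum in \eqref{eq:sigma}. Let $U_i$ have columns $\Pi u_{i,t}$, and put $U_0=X-\sum_{i\in B}U_i$. The rank of $U_0$ is at most $|S|$, and that of $U_i$ is at most $\dim V_i$. Using $\|U\|_*\le\sqrt{\operatorname{rank}U}\,\|U\|_F$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:nuc}
\|X\|_*\le\Big(|S|+\sum_{i\in B}\dim V_i\Big)^{1/2}\Big(\|U_0\|_F^2+\sum_{i\in B}\|U_i\|_F^2\Big)^{1/2}.
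\end{equation}
For each $t$, we have
\[
\sum_{i\in B}\|\Pi u_{i,t}\|^2\le2\sum_{i\in B}\Big\|\frac{\one_{i\in I_t}}{h_t}v_t-u_{i,t}\Big\|^2+\frac{2\|\Pi v_t\|^2}{h_t}.
\]
Together with \eqref{eq:regular} and \eqref{eq:sigma}, this gives
\[
\|U_0\|_F^2+\sum_{i\in B}\|U_i\|_F^2\le2\sum_t\sigma_t^2+\frac{8J}n\|X\|_F^2 .
\]
Now multiply \eqref{eq:nuc} by $\one_{\mathcal G}$ and take expectations. The Cauchy--Schwarz inequality and Lemma~\ref{le:info} give \eqref{eq:master}.
\end{proof}

Appendix~\ref{ap:lower} deduces Theorem~\ref{th:lower} from \eqref{eq:master}. For independent data, every update moves $v_t$ in a new direction, so $k=1$. The harmonic sum of the $s_j$ then produces the logarithm. For arbitrary data, we push $v_t$ in the same direction for about $\sqrt{n/\rho}$ consecutive updates.

\section{Applications}\label{se:app}
\subsection{Certified unlearning}
Two random vectors $X$ and $Y$ are \emph{$(\alpha,\delta)$-indistinguishable} if $\Pr(X\in A)\le e^\alpha\Pr(Y\in A)+\delta$ for all measurable $A$, and the same holds with $X$ and $Y$ exchanged. As in the secret-state model of \citet{neel}, we require each published model to be indistinguishable from a model trained on the current data alone.

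\begin{corollary}\label{co:unlearn}
Let $\tau=1$, $\kappa\le\rho\le n$ and $\alpha,\delta\in(0,1)$. Put $\sigma=12\alpha^{-1}\sqrt{\epsilon\ln(2.5/\delta)/\mu}$. Under Assumption 1, there is an algorithm whose output at time $t$ is $(\alpha,\delta)$-indistinguishable from a sample of $\mathcal N(w_t^*,\sigma^2\mathrm{Id})$, for all data, all streams and all $t$. After initialization, its expected amortized number of queries per request is $O(\sqrt{n\rho}\log(2/\delta))$. For exchangeable data, it is $O(\rho\log^2(2n/\rho)\log(2/\delta))$.
\end{corollary}
\begin{proof}
We use the median selection of \citet{ny}. Run $\lceil8\ln(2/\delta)\rceil$ independent trackers, and let $r=\sqrt{2\epsilon/\mu}$. By \eqref{eq:sc} and Markov's inequality, each output is within $2r$ of $w_t^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $\delta/2$.

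Select an output that is within $4r$ of more than half of the outputs, or any output if there is none. Outside the exceptional event, the selected point is within $6r$ of $w_t^*$. Publish it with independent $\mathcal N(0,\sigma^2\mathrm{Id})$ noise. Two such Gaussian laws with means at distance at most $6r$ are $(\alpha,\delta/2)$-indistinguishable when $\sigma\ge6r\alpha^{-1}\sqrt{2\ln(2.5/\delta)}$ \citep[Theorem A.1]{dr}. This is our value of $\sigma$. The exceptional event adds $\delta/2$ in each direction, and the costs follow from Theorem~\ref{th:upper}.
\end{proof}

For $\epsilon=\epsilon_1$, the noise has scale $G\sqrt{\log(2/\delta)}/(\mu n\alpha)$. The gradient descent method of \citet{neel} attains this scale with order $\kappa$ passes over the data per request. For random deletions, Corollary~\ref{co:unlearn} replaces each pass by $O(\log^2n\log(2/\delta))$ queries.

\subsection{Continual finite-sum minimization}\label{se:cont}
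In the problem of \citet{mav}, $F_t$ is the average of $f_1,\dots,f_t$, and an output is required for each $t=1,\dots,n$.

\begin{corollary}\label{co:cont}
Fix $\mu$, $\beta$ and $G$ with $\kappa\ge5$, and let constants depend on them. There is a constant $C$ such that, for $n\ge C$ and $\epsilon\le1/(Cn)$, the optimal worst-case expected number of queries for accuracy $\epsilon$ on all prefixes lies between
\[
\Omega\big(\min\{n^2,\sqrt{n/\epsilon}\}\big)\qquad\text{and}\qquad O\big(\min\{n^2,\sqrt{n/\epsilon}\}\log(1/\epsilon)\big).
\]
For exchangeable data, $O(n\log^2n)$ expected queries give accuracy $G^2/(\mu t^2)$ on every prefix $t$.
\end{corollary}

At $\epsilon=n^{-2}$, the worst-case cost falls from $\tilde O(n^{5/3})$ to $\tilde O(n^{3/2})$. At $\epsilon=n^{-3}$, the lower bound is $\Omega(n\epsilon^{-1/3})$. Hence the best exponent $a$ in a bound of the form $\tilde O(n\epsilon^{-a})$ is exactly $1/3$. By Remark~\ref{re:nonconvex}, the worst-case statement also holds if only the prefix averages are strongly convex.

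\section{Conclusion}\label{se:conc}
We have determined, up to absolute constants, the dimension-free gradient complexity of tracking an empirical risk minimizer for $\kappa\epsilon_1/n\le\epsilon\le\epsilon_1$ and $n\ge C_0\kappa$. It is $\rho\log^2(2n/\rho)$ per update for exchangeable data and $\sqrt{n\rho}$ for arbitrary data, and one algorithm attains both rates. The constants in our proofs are large and have not been optimized.

Several questions remain. Our lower bounds need a large dimension. They concern tracking, and do not exclude unlearning methods that certify their output in another way. We have not treated requests that depend on earlier outputs, or the range $\kappa>n$. The exact cost for exchangeable data when $\epsilon>\epsilon_1$ is also open.

\appendix
\section{Proof of Lemma~\ref{le:drift}}
The $\ell_1$ distance between the uniform distributions on $I_s$ and $I_t$ is
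\[
2\Big(1-\frac{|I_s\cap I_t|}{\max\{n_s,n_t\}}\Big)\le\frac{4k}n .
\]
Hence $F_t-F_s$ is $\ell$-Lipschitz on $W$, with $\ell=4Gk/n$. For $w\in W$, it follows that
\[
\Delta_t(w)\le F_s(w)-F_s(w_t^*)+\ell\|w-w_t^*\|\le\Delta_s(w)+\frac{\ell^2}\mu+\frac\mu4\|w-w_t^*\|^2 .
\]
By \eqref{eq:sc}, the last term is at most $\Delta_t(w)/2$. This proves \eqref{eq:onestep}, and the choice $w=w_s^*$ bounds $D(s,t)$.

Now let the data be exchangeable. Let $U=I_s\cup I_t$, let $F_U$ be the average of the losses in $U$, and let $u$ minimize $F_U$ on $W$. Since $u$ is a symmetric function of these losses, the vectors $\xi_i=\nabla f_i(u)-\nabla F_U(u)$, $i\in U$, are exchangeable. They sum to zero, and their average squared norm is at most $G^2$. Thus $E(\|\xi_i\|^2)\le G^2$, and $E\langle\xi_i,\xi_j\rangle\le0$ for $i\ne j$. The vector
\[
\xi:=\nabla F_t(u)-\nabla F_U(u)=-\frac1{n_t}\sum_{i\in U\setminus I_t}\xi_i
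\]
therefore satisfies $E(\|\xi\|^2)\le4G^2|U\setminus I_t|/n^2$. For $w\in W$ we have $\langle\nabla F_U(u),w-u\rangle\ge0$, so
\[
F_t(w)\ge F_t(u)+\langle\xi,w-u\rangle+\frac\mu2\|w-u\|^2\ge F_t(u)-\frac{\|\xi\|^2}{2\mu}.
\]
Hence $E(\Delta_t(u))\le2\epsilon_1|U\setminus I_t|$. The same bound holds with $s$ in place of $t$, and $|U\setminus I_t|+|U\setminus I_s|=k$.

\section{Proof of Lemma~\ref{le:sgd}}
We drop the index $t$. Write the direction of step $j$ as $\nabla F(u_j)+e+\zeta_j$, where $e=g-\nabla F(w)$. Given the past, $\zeta_j$ has mean zero. By \eqref{eq:coco}, its conditional second moment is at most $4\beta(\Delta(u_j)+\Delta(w))$.

Let $R_j=\|u_j-w^*\|^2$. Smoothness and strong convexity give
\[
\Delta(u_{j+1})\le\langle\nabla F(u_j),u_{j+1}-w^*\rangle+\frac\beta2\|u_{j+1}-u_j\|^2-\frac\mu2R_j .
\]
The optimality condition of the projection gives
\[
\langle\nabla F(u_j)+e+\zeta_j,u_{j+1}-w^*\rangle\le\frac{R_j-R_{j+1}-\|u_{j+1}-u_j\|^2}{2\eta_j}.
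\]
By Young's inequality and \eqref{eq:sc}, the two error terms satisfy
\begin{align*}
\langle e,w^*-u_{j+1}\rangle&\le\frac{\|e\|^2}\mu+\frac12\Delta(u_{j+1}),\\
\langle\zeta_j,w^*-u_{j+1}\rangle&\le\langle\zeta_j,w^*-u_j\rangle+\eta_j\|\zeta_j\|^2+\frac{\|u_{j+1}-u_j\|^2}{4\eta_j}.
\end{align*}
Combine these four inequalities. As $\eta_j\le1/(2\beta)$, the terms in $\|u_{j+1}-u_j\|^2$ can be dropped. With $d_j=E(\Delta(u_j))$ and $r_j=E(R_j)$, we obtain
\[
\frac{d_{j+1}}2\le\frac\mu4\big((\omega_j-1)r_j-(\omega_j+1)r_{j+1}\big)+4\beta\eta_j(d_j+d_0)+\frac{\|e\|^2}\mu .
\]
Multiply by $\omega_j$ and sum over $j<K$. The terms in $r_j$ telescope to at most $\mu\omega_0^2r_0/4\le512\kappa^2d_0$. Furthermore, $4\beta\eta_j\omega_j\le8\kappa$, and $8\kappa d_j\le\omega_{j-1}d_j/4$ for $j\ge1$. Hence
\[
\frac14\sum_{j<K}\omega_jd_{j+1}\le8\kappa(64\kappa+K+1)d_0+\frac{\|e\|^2}\mu\sum_{j<K}\omega_j .
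\]
Finally, $\sum_{j<K}\omega_j=K(64\kappa+K-1)/2$, and $(64\kappa+K+1)/(64\kappa+K-1)\le66/64$. The lemma follows by convexity of $\Delta$.

\section{Proof of Theorem~\ref{th:upper}}
Accuracy is given by Lemma~\ref{le:acc}. Since $\kappa\le n$ and $G^2/(\mu\epsilon)\le n^2\rho\le n^3$, the bound \eqref{eq:scratch} for the initialization is $O(n\log n)$.

Step 1 makes $O(\rho+\tau)$ queries at each time. The exact gradients of Step 2 cost at most $nT/2^L\le\rho T$ in total. At most $T/2^l$ times have level $l$, and at each of them the two explicit sums in \eqref{eq:gt} have at most $\tau2^l$ terms. These sums thus cost at most $\tau LT$ in total.

It remains to bound the calls to $\mathrm{Diff}$. Fix the data, and a time $t$ with level $l$ and parent $s$. Let $I=I_s\cap I_t$, let $u$ attain the minimum in $D(s,t)$, and put
\[
\Sigma=\Delta_t(w_t)+\Delta_t(u)+\Delta_s(u)+\Delta_s(w_s).
\]
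Split each difference along the chain $w_t,w_t^*,u,w_s^*,w_s$. By \eqref{eq:coco} and \eqref{eq:sc},
\[
\sum_{i\in I}\|\nabla f_i(w_t)-\nabla f_i(w_s)\|^2\le8\beta n\Sigma,\qquad\mu\|w_t-w_s\|^2\le8\Sigma .
\]
Thus $|I|\nu/n\le16\beta\Sigma$. Also, $E(\Sigma)\le2\epsilon+D(s,t)$ by Lemma~\ref{le:acc}. Lemma~\ref{le:diff} and Jensen's inequality now bound the expected cost of the call by
\begin{equation}\label{eq:call}
O\Big(\kappa+\min\Big\{n,\ \kappa a_l\Big(1+\frac{D(s,t)}\epsilon\Big)\Big\}\Big).
\end{equation}
The first term contributes $O(\rho T)$ in total.

For arbitrary data, Lemma~\ref{le:drift} gives $\kappa(1+D(s,t)/\epsilon)\le33\rho4^l$. The second term of \eqref{eq:call} therefore contributes at most a constant times
\[
T\sum_{l\le L/2}\rho\,2^l2^{(L/2-l)/2}+T\sum_{l>L/2}\frac n{2^l}=O\big(T(\rho2^{L/2}+n2^{-L/2})\big).
\]
This is $O(T\sqrt{n\rho})$, because $2n/\rho\le2^L\le4n/\rho$. As $\rho\le\sqrt{n\rho}$, the first bound follows.

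For exchangeable data, Lemma~\ref{le:drift} gives $\kappa(1+E(D(s,t))/\epsilon)\le3\rho2^l$. Since $a_l\le L$, each of the $L$ levels contributes $O(T\rho L)$. This proves the second bound.

\section{Proof of Lemma~\ref{le:info}}
Call $(c,c_1,\dots,c_n,b_1,\dots,b_n)$ the \emph{design}. It takes finitely many values. Below, $o(1)$ refers to $m\to\infty$ with $n$, $\kappa$ and $\epsilon$ fixed, and is uniform over the algorithms and the laws of the $b_i$.

By the law of large numbers, $\tilde A_i^T\tilde A_j$ converges in probability to $\frac14(1+\one_{i=j})\mathrm{Id}$ whenever $c_i=c_j$. In particular, $A_i=\tilde A_i$ for all $i$ with probability $1-o(1)$.

\subsection{The minimizers}
Fix $t$ and a design in $\mathcal R$. For a label $r$, let $\pi_r$ be the fraction of $I_t$ with this label, and let $q_r=J\pi_r/(1+J\pi_r)$. Let $\bar A_r$ be the average of the corresponding matrices $A_i$, or zero if there are none. Then
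\[
F_t(w)=\|x\|^2-\frac{\langle v_t,x\rangle}{n_t}+\sum_{r=1}^J\Big((1+J\pi_r)\|y_r\|^2-\sqrt J\,\pi_r\langle y_r,\bar A_rx\rangle\Big).
\]
The unconstrained minimizer solves
\[
y_r=\frac{q_r}{2\sqrt J}\bar A_rx,\qquad\Big(2\,\mathrm{Id}-\frac12\sum_r\pi_rq_r\bar A_r^T\bar A_r\Big)x=\frac{v_t}{n_t}.
\]
The matrix in parentheses has its eigenvalues in $[3/2,2]$. By \eqref{eq:regular}, the solution lies in $W$, so it equals $w_t^*$. This matrix converges in probability to $z\,\mathrm{Id}$, for a number $z\in[3/2,2]$ determined by $t$ and the design. Put
\[
\gamma_t=\frac{q_c}{2\sqrt J\,zn_t},\qquad\Psi_t=\frac1{h_t}\sum_{i\in B\cap I_t}\tilde A_iv_t .
\]
Block $c$ of $w_t^*$, denoted by $y_{t,c}^*$, then satisfies $\|y_{t,c}^*-\gamma_t\Psi_t\|\to0$ in probability. The convergence also holds in $L^2$, because $\|y_{t,c}^*\|\le1$ and $E(\|\Psi_t\|^4)$ is bounded in $m$. Finally, \eqref{eq:regular} gives $q_c\ge1/5$, so
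\begin{equation}\label{eq:gamma}
\gamma_t\ge\frac1{20\sqrt J\,n}.
\end{equation}

\subsection{An auxiliary run}
Run the algorithm a second time with the same random seed, answering its queries with $\tilde A_i$ in place of $A_i$. Stop this run and output zeros if it tries to make more than $m/2$ queries, or if its behavior is undefined. Project its outputs on $W$. As $\Pr(Q>m/2)\le2n^2/m$, the two runs agree with probability $1-o(1)$.

Let $V_i$ be the span of the $x$-components of the queries to $f_i$ in the second run. The sum $\sum_{i\in B}\dim V_i$ never exceeds $np$. When the runs agree, it is at most the number of queries that the first run makes to losses with label $c$. That number has expectation $E(Q)/J$, since $c$ is uniform and independent of the run. This proves \eqref{eq:dim} for large $m$.

Let $y_{t,c}$ be block $c$ of the output at time $t$ of the second run. In the first run, \eqref{eq:sc} gives $E(\|w_t-w_t^*\|^2)\le2\epsilon$, and block $c$ carries a fraction $1/J$ of this on average. All blocks have norm at most one. The triangle inequality in $L^2$ therefore yields
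\begin{equation}\label{eq:err}
E\big(\one_{\mathcal R}\|y_{t,c}-\gamma_t\Psi_t\|^2\big)\le\frac{2\epsilon}J+o(1).
\end{equation}

\subsection{The conditional variance}
Condition on a design in $\mathcal R$, on the random seed, and on all Gaussian matrices that belong to labels other than $c$. Place $Z^c$ and the $Z_i$, $i\in B$, side by side to form a standard Gaussian matrix $\mathbf Z$ with $m$ rows. Let $\phi_i(x)$ be the vector with $x$ in the slots of $Z^c$ and $Z_i$, and zeros elsewhere. Then
\[
\tilde A_ix=\frac{\mathbf Z\phi_i(x)}{2\sqrt m},\qquad\Psi_t=\frac{\mathbf Z\psi_t}{2\sqrt m},\qquad\text{where }\psi_t=\sum_{i\in B\cap I_t}\phi_i(v_t/h_t).
\]
Whenever the second run queries a loss $i\in B$ at a point $w$, reveal $\mathbf Z\phi_i(x)$ and $\mathbf Z^Ty_c$. By \eqref{eq:hard}, these vectors determine the answer. Let $\Phi$ be the span of the vectors $\phi_i(x)$ that occur, and let $Y$ be the span of the vectors $y_c$. Then $\dim Y\le m/2$.

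The revealed values are linear functionals of $\mathbf Z$, each chosen as a function of earlier values, and their number is bounded. Orthogonal components of a standard Gaussian vector are independent. By induction on the functionals, the conditional law of $\mathbf Z$ is therefore a known matrix plus a standard Gaussian element of
\[
\{H:\ H\phi=0\text{ for }\phi\in\Phi,\ H^Ty=0\text{ for }y\in Y\}.
\]
This element has the law of $P_{Y^\perp}\mathbf Z'P_{\Phi^\perp}$, where $\mathbf Z'$ is an independent copy of $\mathbf Z$ and $P$ denotes orthogonal projection. The trace of the conditional covariance of $\Psi_t$ is thus
\[
\frac{m-\dim Y}{4m}\|P_{\Phi^\perp}\psi_t\|^2\ge\frac{\sigma_t^2}8 .
\]
Here we used that $\Phi=\{\sum_{i\in B}\phi_i(u_i):u_i\in V_i\}$, so that \eqref{eq:sigma} is the squared distance from $\psi_t$ to $\Phi$.

The vector $y_{t,c}$ is determined by the conditioning and the revealed values. Hence the left-hand side of \eqref{eq:err} is at least $E(\one_{\mathcal R}\gamma_t^2\sigma_t^2)/8$. By \eqref{eq:gamma},
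\[
E(\one_{\mathcal R}\sigma_t^2)\le6400\,n^2\epsilon+o(1).
\]
Since $n^2\epsilon=64\kappa/\rho$, the right-hand side is at most $\lambda$ for large $m$.

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
We take $C_0$ large, and then $C_1$ large in terms of $C_0$. We may assume that $\rho\le n/C_0$. Otherwise, increase $\epsilon$ until $\rho=n/C_0$. As $n/C_0\ge\kappa$, the new value satisfies $\epsilon\le\epsilon_1$, and hence the conditions of both parts. The resulting bounds are of order $n^2$, which is what the theorem claims in this range.

It suffices to bound $E(Q)$ for the random losses \eqref{eq:hard}. We may assume that $E(Q)\le n^2$, since both claimed bounds are smaller.

The variables $h_0$ and $h_T$ are binomial. Their means are at least $n/(2J)$ and exactly $n/J$, respectively, and $h_0\le h_t\le h_T$. By Chebyshev's inequality, the second condition in \eqref{eq:regular} holds for all $t$ except with probability $8J/n+J/n\le1/4$.

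\subsection{Independent data}
Let the $b_i$ be independent and uniform on the $p=n^2$ standard basis vectors. Given $Z^1,\dots,Z^J$, the losses are i.i.d. An algorithm as in (i) is therefore $\epsilon$-accurate on them. Moreover, a lower bound on $E(Q)$ implies the same bound for some value of $Z^1,\dots,Z^J$.

The $b_i$ are distinct with probability at least $1/2$. In that case, $\|v_t\|=\sqrt{n_t}\le n_tJ^{-1/2}$. Hence Proposition~\ref{pr:master} applies with $k=1$ and $N=T$. Take
\[
S=\{j:\lceil\rho\rceil<j\le10^{-10}T\},\qquad\ell=\ln(2n/\rho).
\]
For large $C_0$, we have $\ell\ge1$ and $|S|+1\le10^{-10}T$. By \eqref{eq:sj},
\[
\sum_{j\in S}s_j\ge\frac T\pi\ln\frac{10^{-10}T}{\rho+2}\ge\frac{T\ell}{2\pi},\qquad\frac{8J}n\sum_{j\in S}s_j^2\le\frac{32JT^2}{n\rho}\le T\lambda .
\]
Substituting in \eqref{eq:master} gives
\[
\frac{E(Q)}J\ge\frac{T\ell^2}{192\pi^2\lambda}-10^{-10}T\ge10^{-10}T\Big(\frac{5\ell^2\rho}\kappa-1\Big).
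\]
As $\rho\ge\kappa$, $J\ge\kappa/10$ and $T\ge n/3$, we obtain $E(Q)\ge10^{-11}n\rho\ell^2$. This proves (i).

\subsection{Arbitrary data}
Let $k=\lceil\sqrt{\lambda n/J}\rceil$. Since $\lambda n/J\le10^7n/\rho$ and $\rho\le n$, we have $k\le4000\sqrt{n/\rho}$. The hypothesis of (ii) is equivalent to $\kappa^2/\rho\le n/C_0$. For large $C_0$, it implies
\[
kJ\le800\kappa\sqrt{n/\rho}\le n/2 .
\]
In particular, $k\le T$.

Set $b_i=0$ for $i\in I_0$. For $1\le t\le T$, let $b_{n-T+t}$ be the standard basis vector with index $\lceil t/k\rceil$. Then $\|v_t\|^2\le kT\le n^2/(4J)\le n_t^2/J$. Hence Proposition~\ref{pr:master} applies with $\mathcal G=\mathcal R$.

Take $S=\{j:N/2<j\le N\}$. By \eqref{eq:sj}, we have $\sum_{j\in S}s_j\ge N/4$ and $\sum_{j\in S}s_j^2\le16N$. As $\lambda\le Jk^2/n$, inequality \eqref{eq:master} gives
\[
\frac{k^2N^2}{256}\le\Big(2N+\frac{E(Q)}J\Big)\frac{130NJk^2}n .
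\]
For large $C_0$, it follows that
\[
E(Q)\ge N\Big(\frac n{33280}-2J\Big)\ge10^{-5}Nn .
\]
Finally, $N\ge T/(2k)\ge\sqrt{n\rho}/24000$. Some realization of the losses has an expected cost at least as large as this average, which proves (ii).

\section{Proof of Corollary~\ref{co:cont}}
The stream of Section~\ref{se:low} consists of prefixes, so the lower bound is Theorem~\ref{th:lower}(ii). Solving each prefix from scratch takes $O(n^2\log(1/\epsilon))$ queries in total.

For the other upper bound, split the prefixes into phases $m/2\le t\le m$, where $m$ ranges over the powers of two in $[2,2n)$. Treat each phase separately, with $m$ in place of $n$. Let $\tau$ be the least positive integer such that $\tau^2G^2/(\mu m^2)\ge\epsilon$. Compute an $\epsilon$-accurate model at the start of the phase and after every $\tau$ insertions, and reuse it in between. By \eqref{eq:onestep}, every prefix has expected excess at most
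\[
2\epsilon+32(\tau-1)^2G^2/(\mu m^2)\le34\epsilon .
\]
After its start, the phase has at most $m/\tau$ steps. Its parameter \eqref{eq:rho} satisfies $\rho\ge\kappa$ and $(m/\tau)\sqrt{m\rho}=O(\sqrt{m/\epsilon})$.

If $\rho\le m$, Theorem~\ref{th:upper} bounds the cost of the phase by $O(m\log m+\sqrt{m/\epsilon})$. If $\rho>m$, solve from scratch at each step. Since $m\le\sqrt{m\rho}$, this costs $O((m+\sqrt{m/\epsilon})\log(1/\epsilon))$. Now sum over the phases, use $n\le1/\epsilon$, and replace $\epsilon$ by $\epsilon/34$. The total is $O(\sqrt{n/\epsilon}\log(1/\epsilon))$.

For exchangeable data, use the same phases with $\tau=1$ and accuracy $G^2/(\mu m^2)$, so that $\rho=\kappa$. By Theorem~\ref{th:upper}, a phase with $m\ge\kappa$ costs $O(m\log^2m)$. The phases with $m<\kappa$ are solved from scratch at constant total cost. Summing over $m$ gives $O(n\log^2n)$.

\end{document}
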